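# A linear-algebra proof of the $n!$ theorem for linear regression without correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observations of a linear model arrive in unknown order, their power sums can still be computed. Matching the first $n$ power sums gives $n$ polynomial equations in the $n$ regression parameters. Tsakiris, Peng, Conca, Kneip, Shi and Choi proved that, for a generic design matrix and arbitrary observations, this system has at least one and at most $n!$ complex roots. We give a short proof of their theorem, including its uniqueness assertion, using only Newton's identities, division with remainder and linear algebra. We show that if one explicit polynomial in the entries of the design matrix does not vanish, then a fixed list of $n!$ monomials is a basis modulo the equations, whatever the observations are. An eigenvector then provides a root, and interpolation bounds the number of roots.

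**Index Terms.** Linear regression without correspondences, unlabeled sensing, power sums, monomial bases.

## 1 Introduction

To fit a linear model one ordinarily needs to know which observation belongs to which sample. This information is lost when records are merged without identifiers or when packets are sent without headers, and a linear problem then becomes a combinatorial one. Symmetric functions of the observations remove the combinatorics, at the price of nonlinear equations. This paper concerns the basic theorem about those equations.

### 1.1 Linear Regression Without Correspondences

Throughout, $m>n\ge 1$, $[n]=\{1,\dots,n\}$, $e_k$ is the $k$th standard basis vector, and $\mathcal R(A)$ is the column space of $A$.

**Problem 1.** Let $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$ satisfy $\Pi^*y=A\xi^*$ for an unknown permutation matrix $\Pi^*$ and an unknown $\xi^*\in\mathbb R^n$. Find $\xi^*$ from $A$ and $y$.

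Exhaustive search involves $m!$ permutations. The theorem of Tsakiris et al. [1] reduces the search to at most $n!$ candidates, however large $m$ is, and guarantees that corrupted observations still yield a candidate.

### 1.2 Prior Art

Unnikrishnan, Haghighatshoar and Vetterli [2] showed that for generic $A$ and $m\ge 2n$ every $\xi^*$ is determined by the data. Power sums were brought to the problem by Abid, Poon and Zou [3] and by Song, Choi and Shi [4].

Consistency of the square power-sum system and the bound $n!$ were established in [1]. That proof first shows, by generic hyperplane sections, that the leading forms of the equations are a regular sequence. It then uses initial ideals and dimension theory for finiteness, Bézout's theorem for the bound, and the Nullstellensatz for consistency. Uniqueness for generic $\xi^*$ is obtained there from an LU factorization and an analysis of leading monomials; see [5] for linear maps other than permutations.

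Liang, Lu, Tsakiris and Zhi [6], [7] later proved that one more power sum generically leaves a single root. Their work contains the statement closest to our key lemma: when $A$ is a matrix of indeterminates, the polynomial ring is free of rank $n!$ over the algebra generated by the first $n$ power sums of $Ax$ [6, Lemma 3.3]. They deduce it from the regular-sequence lemma of [1] by way of flatness. In another step [6, Lemma 4.8] they set rows of $A$ equal to zero, as we shall do.

One can also abbreviate [1] by quoting elimination theory. The multivariate resultant of the leading forms is nonzero when $A$ is an identity matrix padded with zero rows, so generically there are no roots at infinity and Bézout's theorem applies [8, Ch. 3]. This leaves the passage to generic $A$, the existence of a root and the count inside the quoted theorems. We use the same test matrix and prove all three directly.

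Our ingredients are classical. For equations $f_k$ of degrees $d_k$, the monomials $x^r$ with $r_k<d_k$ were studied as a basis of the quotient ring by Macaulay [9]; see also D'Andrea and Jeronimo [10]. Expanding polynomials in the products $x^rf^q$, and justifying this by specializing a determinant, is the method of Perron's theorem on algebraic dependence, as presented by Płoski [11]. The specialization used there, $f_k=x_k^{d_k}$, is not in general available among the power sums of $Ax$. In its place we use Artin's division argument for symmetric polynomials [12, §II.G]. The link between roots and eigenvectors is standard [8, Ch. 2]. We prove what we need from each of these sources.

### 1.3 Contributions

Theorems 1–3 below are Theorems 1–3 of [1], with the same hypotheses and conclusions. Our contribution is the proof. Combining Perron's products with Artin's argument removes the need for regular sequences, dimension theory, initial ideals, resultants, Bézout's theorem and the Nullstellensatz. Uniqueness is reduced to inspecting the vector $(1,2,\dots,m)^\top$. The proof also gives an explicit genericity condition and an explicit basis of the quotient ring. We do not revisit the error bound in [1, Theorem 4], which is derived there as a consequence of Theorem 3.

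## 2 Theoretical Contributions

We state the results in §2.1–§2.3 and prove them in §2.4.

### 2.1 Genericity and Well-Posedness

A property holds for *generic* values of some real parameters if it holds wherever a certain nonzero polynomial in those parameters does not vanish. The exceptions then have Lebesgue measure zero. Finitely many such conditions can be imposed together by multiplying their polynomials.

A nonzero polynomial in $(A,\xi)$ remains a nonzero polynomial in $\xi$ for generic $A$. Thus a property of generic pairs $(A,\xi)$ also holds when we first choose $A$ generic and then choose $\xi$ generic.

**Theorem 1.** *Let $A$ and $\xi^*$ be generic, let $\Pi^*$ be any permutation matrix, and put $y=(\Pi^*)^\top A\xi^*$. Then $(\Pi^*,\xi^*)$ is the only pair $(\Pi,\xi)$, with $\Pi$ a permutation matrix, that satisfies $\Pi y=A\xi$.*

### 2.2 Eliminating $\Pi^*$ via Power Sums

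For a vector $z$ of any length write $p_k(z)=\sum_j z_j^k$. With $x=(x_1,\dots,x_n)^\top$, put
$$
\bar p_k(x)=p_k(Ax),\qquad \hat p_k(x)=\bar p_k(x)-p_k(y),\qquad k\in[n].
$$
Each $\bar p_k$ is a form, that is, a homogeneous polynomial, of degree $k$. Power sums do not depend on the order of the entries, so for every permutation matrix $\Pi$,
$$
\Pi y=A\xi\quad\Longrightarrow\quad \hat p_1(\xi)=\dots=\hat p_n(\xi)=0. \tag{1}
$$
We write $\mathcal V(f_1,\dots,f_n)$ for the set of common roots of $f_1,\dots,f_n$ in $\mathbb C^n$.

### 2.3 Main Results

#### 2.3.1 Exact data

**Theorem 2.** *Let $A$ be generic and let $y$ be any permutation of any vector of $\mathcal R(A)$. Let $\xi_1^*,\dots,\xi_\ell^*$ be the distinct vectors $\xi\in\mathbb R^n$ for which $A\xi$ is a permutation of $y$. Then $\mathcal V(\hat p_1,\dots,\hat p_n)$ consists of these vectors and at most $n!-\ell$ further points. If the vector of $\mathcal R(A)$ is generic, then $\ell=1$.*

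#### 2.3.2 Corrupted data

For possibly corrupted data $\tilde A\in\mathbb R^{m\times n}$ and $\tilde y\in\mathbb R^m$, put $\tilde p_k(x)=p_k(\tilde Ax)-p_k(\tilde y)$.

**Theorem 3.** *Let $\tilde A$ be generic. Then for every $\tilde y\in\mathbb R^m$,*
$$
1\le \#\mathcal V(\tilde p_1,\dots,\tilde p_n)\le n!.
$$

### 2.4 Proofs

#### 2.4.1 Proof of Theorem 1

Fix a permutation matrix $P\ne I$ and let $v=(1,2,\dots,m)^\top$. The vectors $v$ and $Pv$ are distinct and have the same nonzero coordinate sum, so they are linearly independent. Since $m>n$, we can extend them to $n+1$ independent vectors $v,w_2,\dots,w_n,Pv$.

For $A=[v\ \,w_2\ \cdots\ w_n]$ and $\xi=e_1$, the matrix $[A\ \ PA\xi]$ has rank $n+1$. Hence one of its maximal minors is a nonzero polynomial in $(A,\xi)$. There are finitely many $P$, so a generic pair $(A,\xi^*)$ satisfies
$$
\operatorname{rank}A=n\qquad\text{and}\qquad PA\xi^*\notin\mathcal R(A)\ \text{ for all } P\neq I .
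$$
If $\Pi y=A\xi$, then $\Pi(\Pi^*)^\top A\xi^*\in\mathcal R(A)$. The second condition gives $\Pi=\Pi^*$, and the first then gives $\xi=\xi^*$. ∎

#### 2.4.2 Power sums and a monomial basis

Consider the $n!$ monomials
$$
\mathcal B=\{x_1^{r_1}\cdots x_n^{r_n}:\ 0\le r_k<k\ \text{ for all }k\in[n]\}.
$$
Their degrees are at most $N=n(n-1)/2$. Given $\alpha\in\mathbb Z_{\ge0}^n$, divide each $\alpha_k$ by $k$ and define
$$
g_\alpha=\prod_{k=1}^n x_k^{r_k}\,\bar p_k^{\,q_k},\qquad\text{where } \alpha_k=kq_k+r_k,\quad 0\le r_k<k. \tag{2}
$$
In words, $g_\alpha$ is the monomial $x^\alpha$ with every full factor $x_k^k$ replaced by $\bar p_k$. It is a form of degree $|\alpha|=\alpha_1+\dots+\alpha_n$. The linear span of all the $g_\alpha$ in $\mathbb C[x]$ is
$$
W=\sum_{b\in\mathcal B}S\,b,\qquad\text{where } S=\mathbb C[\bar p_1,\dots,\bar p_n].
$$

Let $M_d(A)$ be the matrix whose $(\alpha,\beta)$ entry, for $|\alpha|=|\beta|=d$, is the coefficient of $x^\beta$ in $g_\alpha$. This matrix is *square*, and its entries are polynomials in $A$ with integer coefficients. If the $g_\alpha$ span $\mathbb C[x]$, then by homogeneity those with $|\alpha|=d$ span the forms of degree $d$. Therefore
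$$
W=\mathbb C[x]\quad\Longrightarrow\quad M_d(A)\text{ is invertible for every }d. \tag{3}
$$
Our genericity condition is the nonvanishing of
$$
\Delta(A)=\prod_{d=0}^{N+1}\det M_d(A).
$$

**Lemma 1.** *The polynomial $\Delta$ is not identically zero.*

*Proof.* Take $A=\begin{bmatrix}I_n\\0\end{bmatrix}$, so that $\bar p_k=x_1^k+\dots+x_n^k$. For $0\le k\le n$ put
$$
S_k=S[x_{k+1},\dots,x_n],\qquad F_k(t)=(t-x_1)\cdots(t-x_k).
$$
Thus $S_n=S$ and $S_0=\mathbb C[x]$.

We claim that $F_k$ has coefficients in $S_k$. The coefficients of $F_n$ are, up to sign, the elementary symmetric polynomials $\sigma_j$. These lie in $S$ by Newton's identities $j\sigma_j=\sum_{i=1}^j(-1)^{i-1}\sigma_{j-i}\,\bar p_i$, where $\sigma_0=1$. If the claim holds for some $k\ge1$, then long division of $F_k$ by $t-x_k$ shows that $F_{k-1}$ has coefficients in $S_k[x_k]=S_{k-1}$. The claim follows by descending induction.

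So $x_k$ is a root of a monic polynomial of degree $k$ over $S_k$, which gives
$$
S_{k-1}=S_k[x_k]=S_k+S_kx_k+\dots+S_kx_k^{k-1}.
$$
Applying this for $k=1,\dots,n$ yields $\mathbb C[x]=\sum_{b\in\mathcal B}Sb=W$. By (3), $\Delta(A)\ne0$. ∎

For the next two lemmas, fix any $A$ with $\Delta(A)\neq0$ and any $c\in\mathbb C^n$. Put $f_k=\bar p_k-c_k$, and let $\mathcal I=\sum_k f_k\,\mathbb C[x]$ be the ideal these polynomials generate.

**Lemma 2.** *The monomials in $\mathcal B$ form a basis of the vector space $Q=\mathbb C[x]/\mathcal I$. In particular, $\dim Q=n!$.*

*Proof.* Since $\Delta(A)\ne0$, the space $W$ contains every polynomial of degree at most $N+1$. In particular it contains $1$ and all $x_ib$ with $i\in[n]$ and $b\in\mathcal B$. As $SW\subseteq W$, we get
$$
x_iW=\sum_{b\in\mathcal B}S\,x_ib\subseteq W .
$$
Hence $W$ contains every monomial, and $W=\mathbb C[x]$. By (3), the $g_\alpha$ are a basis of $\mathbb C[x]$.

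Define $h_\alpha$ by (2) with $f_k$ in place of $\bar p_k$. Then $h_\alpha$ equals $g_\alpha$ plus terms of lower degree. On the polynomials of degree at most $d$, for any $d$, the passage from the $g_\alpha$ to the $h_\alpha$ is therefore triangular with unit diagonal. So the $h_\alpha$ are also a basis of $\mathbb C[x]$. By construction,
$$
f_k\,h_\alpha=h_{\alpha+ke_k}.
$$
It follows that $\mathcal I$ is exactly the span of those $h_\alpha$ with $\alpha_k\ge k$ for some $k$. The remaining $h_\alpha$ are the monomials in $\mathcal B$. ∎

**Lemma 3.** $1\le\#\mathcal V(f_1,\dots,f_n)\le n!$.

*Proof.* Multiplication by $x_1,\dots,x_n$ defines commuting operators on $Q$, which by Lemma 2 is a nonzero finite-dimensional complex vector space. They have a common eigenvector: take an eigenspace of the first operator, inside it an eigenspace of the second, and so on. Thus there are $0\ne u\in Q$ and $\xi\in\mathbb C^n$ with $x_iu=\xi_iu$ for all $i$. Then $f_k(\xi)u=f_ku=0$ for all $k$, so $\xi$ is a root.

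Now let $\xi^{(1)},\dots,\xi^{(L)}$ be distinct roots. Evaluation at these points vanishes on $\mathcal I$, so it defines a linear map $Q\to\mathbb C^L$. For $i\ne j$ choose an affine function equal to $0$ at $\xi^{(i)}$ and to $1$ at $\xi^{(j)}$. For fixed $j$, the product of these functions over $i\ne j$ is mapped to $e_j$. The map is therefore onto, and $L\le\dim Q=n!$. ∎

#### 2.4.3 Proof of Theorem 2

By Lemma 1, a generic $A$ satisfies $\Delta(A)\neq0$. Lemma 3 with $c_k=p_k(y)$ shows that there are at most $n!$ roots, and by (1) they include $\xi_1^*,\dots,\xi_\ell^*$. The last assertion follows from Theorem 1. ∎

#### 2.4.4 Proof of Theorem 3

By Lemma 1, a generic $\tilde A$ satisfies $\Delta(\tilde A)\ne0$, a condition that does not involve $\tilde y$. Apply Lemma 3 to $\tilde A$ with $c_k=p_k(\tilde y)$. ∎

## 3 Algorithmic Implications

The algorithm of [1] begins by computing the roots of the power-sum system. Lemma 2 provides a basis for doing so by the eigenvalue method [8, Ch. 2], and the same basis serves for all data with $\Delta(A)\ne0$.

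Expand each $x_ib$ in the $h_\alpha$ with $|\alpha|\le N+1$ and discard the terms outside $\mathcal B$. This gives $n!\times n!$ matrices $X_i$ with
$$
x_ib\equiv\sum_{b'\in\mathcal B}(X_i)_{b,b'}\,b'\pmod{\mathcal I}.
$$
These are the transposes of the multiplication operators on $Q$, so they commute and satisfy $f_k(X_1,\dots,X_n)=0$. Every joint eigenvalue is therefore a root. Conversely, a root $\xi$ is the joint eigenvalue of the nonzero vector $(b(\xi))_{b\in\mathcal B}$.

**Example 1.** Let $n=2$ and let $s_1,s_2$ be the column sums of $A$. Here $\mathcal B=\{1,x_2\}$. The $g_\alpha$ of degree one are $\bar p_1,x_2$, and those of degree two are $\bar p_1^{\,2},x_2\bar p_1,\bar p_2$. Their determinants are $s_1$ and $s_1\bar p_2(-s_2,s_1)$, so
$$
\Delta(A)=s_1^2\,\big\|A(-s_2,s_1)^\top\big\|_2^2 .
$$
The running example of [1] is
$$
A=\begin{bmatrix}-1&-2\\2&-3\\0&4\end{bmatrix},\qquad y=\begin{bmatrix}8\\-5\\-4\end{bmatrix}.
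$$
For these data $\Delta(A)=26$, and
$$
X_2=\begin{bmatrix}0&1\\50/13&1/13\end{bmatrix},\qquad X_1=X_2-I.
$$
The joint eigenvalues are $(1,2)$ and $(-38/13,-25/13)$. The first one solves Problem 1.

The condition $\Delta(A)\ne0$ is sufficient for the conclusion of Theorem 3 but is not necessary. For instance, if $n=2$, $A$ has rank two and $s_1=0\ne s_2$, then $\Delta$ vanishes at $A$ but not at the matrix obtained by exchanging its columns.

## 4 Conclusions

The consistency of the power-sum system and the bound $n!$ both follow from one fact: for generic $A$, replacing $x_k^k$ by $p_k(Ax)$ turns the monomials into another basis of $\mathbb C[x]$. This fact depends on finitely many determinants, and long division verifies it at one matrix. The number $n!$ is the number of ways to choose remainders modulo $1,2,\dots,n$.
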